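\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\He}{\mathrm{He}}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\title{Reinforcement Learning in Continuous Time and Space:\\ Polynomial Sample Complexity in the Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how the number of episodes needed to learn a near-optimal control of an unknown diffusion grows with the state dimension $d$. The coefficients and rewards are only Lipschitz, with constants independent of $d$. The volatility may be controlled and degenerate, and no parametric family of models, critics or actors is given. For each fixed small accuracy $\varepsilon$, the minimax number of episodes is $d^{\Theta(1/\varepsilon^2)}$. It is thus polynomial in $d$, whereas Lipschitz Markov decision processes require exponentially many episodes. The upper bound comes from a single family of feedback policies, indexed by polynomially many bits, that contains a near-optimal policy for every environment. We construct it from a structure theorem for vector-valued Gaussian polynomials. The lower bound holds even when the driving noise is observed, and in that case we also give an algorithm whose running time is polynomial in $d$. Finally, we extend the polynomial bound to dissipative ergodic tasks learned from one trajectory.
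\end{abstract}

\section{Introduction}

Reinforcement learning (RL) replaces knowledge of an environment by experience of it, so its basic cost is the number of trials. In a continuous state space the agent rarely sees a state twice and must generalize. There are two standard ways to do so. The first is to rely on continuity. For Markov decision processes (MDPs) this costs a number of trials exponential in the state dimension (Chow and Tsitsiklis, 1989; Sinclair et al., 2023). The second is to rely on a parametric family of policies (\emph{actors}) or value functions (\emph{critics}). This can be far cheaper, but somebody has to supply a suitable family.

RL for diffusion processes has mostly followed the second way. Wang et al.\ (2020) formulate exploration through stochastic policies, and Jia and Zhou (2022a, 2022b, 2023) develop policy evaluation, policy gradient and q-learning. The actor--critic algorithms of Jia and Zhou (2022b) are our starting point. They apply to an unknown Lipschitz diffusion with controlled, possibly degenerate volatility, restarted from the same state in every episode. They take the functional forms of the actor and the critic as inputs, and the performance attainable with a given number of episodes is left open.

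Later guarantees use additional structure. Basei et al.\ (2022) and Huang et al.\ (2025) treat linear--quadratic problems. Blanchet et al.\ (2026) obtain regret bounds uniform in the time step and verify them for linearly parameterized drifts. Tang and Zhou (2024) and Mou (2026) allow general function classes, and their results depend on how well those classes suit the problem. Ma et al.\ (2026) assume a known volatility, which is uncontrolled unless $d=1$. Quantization (Bayraktar et al., 2026) needs no function class, but it uses exponentially many cells. To our knowledge, it has not been known whether the general problem can be learned with fewer than exponentially many episodes.

In this paper we show that it can, and we identify the order of the exponent. Fix the horizon, the action set, and the Lipschitz and growth constants in the Euclidean and Frobenius norms. Then the minimax number of episodes needed to reach a fixed accuracy $\varepsilon$ is
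\[
d^{\Theta(1/\varepsilon^2)}\qquad\text{as } d\to\infty .
\]
No ellipticity, smoothness or realizability is assumed, and the benchmark is the optimal value over all controls. Moreover, the actor need not be supplied: one family works for every environment. This is a benefit of the diffusion formulation that MDPs do not share, since a single jump brings back the exponential cost.

The underlying reason is that the randomness of a diffusion is Gaussian. A function of Gaussian variables that is stable under noise is close to a polynomial of low degree. Learning by low-degree approximation goes back to Linial et al.\ (1993). The closest result to ours is by Bizeul and Klartag (2025), who find the same order of exponent for regression of a Lipschitz function under the standard Gaussian law; see also Adcock et al.\ (2024).

Control raises three further difficulties. First, the agent sees an unknown nonlinear function of the noise, and not the noise itself. Second, greedy policies are not robust to errors in the volatility as the time step shrinks. Third, feedback selects each action sequence on a rare event, where a mean-square approximation says little. We handle the last difficulty, which is the main one, by approximating with \emph{products} of low-degree polynomials. The lower bound also needs a new construction, because under our normalization a Lipschitz function of an isotropic Gaussian state is nearly constant.

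Our main result concerns the number of episodes. The general algorithm searches a finite policy family and is not computationally efficient. We obtain polynomial running time only when the noise is observed, and we make no claim about the convergence of gradient methods.

Section 2 formulates the problem and states the main theorem. Section 3 builds the universal actor and the algorithms. Section 4 treats ergodic tasks, Section 5 gives the example behind the lower bound, and Section 6 concludes. The appendices contain the comparison with discrete time and all the proofs.

\section{Problem Formulation and Preliminaries}

We write $|\cdot|$ for the Euclidean norm of a vector and the Frobenius norm of a matrix or tensor. For a function of a standard Gaussian vector, $\|\cdot\|$ is its $L^2$ norm. Fix $T,L>0$ and a compact subset $\cA$ of a Euclidean space with at least two points. Unless stated otherwise, $C$ denotes constants depending only on $L$ and $T$. Constants $C_\varepsilon,C_\eta$ may also depend on $\cA$ and on the indicated accuracy. No constant depends on $d$.

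An \emph{environment} $M=(b,\sigma,r,h,\Psi)$ has the dynamics
\[
\dd X_t=b(t,X_t,a_t)\dd t+\sigma(t,X_t,a_t)\dd W_t,\qquad X_0=\Psi(g),
\]
where $X$ and the Brownian motion $W$ take values in $\R^d$, and $g\sim\mathcal N(0,I_d)$ is independent of $W$. If the dimensions of state and noise differ, take the larger and pad with zeros. The optimal value is
\[
V^*(M)=\sup_a\E\Big[\int_0^T r(t,X_t,a_t)\dd t+h(X_T)\Big].
\]
The supremum is over all progressively measurable $\cA$-valued controls, on any filtered space carrying $W$ and $g$. We write $J(\pi;M)$ for the expected reward of a policy $\pi$. A discount factor can be absorbed into $r$ and $h$.

\begin{assumption}\label{ass:1}
(i) For $\varphi\in\{b,\sigma,r\}$, we have $|\varphi(t,0,a)|\le L$ and
\[
|\varphi(t,x,a)-\varphi(t',x',a')|\le L\big(|t-t'|^{1/2}+|x-x'|+|a-a'|\big).
\]
(ii) $h$ is $L$-Lipschitz and $|h(0)|\le L$. (iii) $\Psi$ is weakly differentiable and $\|\Psi\|^2+\|\nabla\Psi\|^2\le L^2$.
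\end{assumption}

The conditions on $b,\sigma$ in $x$ are those of Jia and Zhou (2022b, Assumption 1). We add regularity in $(t,a)$, compact actions and Lipschitz rewards. A constant $\Psi$ gives their fixed initial state. The scaling is the natural one for a system of $d$ components measured in the root-mean-square norm, where every component may carry noise of order one.

A \emph{learner} knows only $d,L,T,\cA$. It controls the environment for $N$ episodes and returns a policy $\hat\pi$. Let $N(\varepsilon,d)$ be the least $N$ for which some learner achieves $\E[V^*(M)-J(\hat\pi;M)]\le\varepsilon$ for every $M$ satisfying Assumption~\ref{ass:1}. Our upper bound uses only the state and the accumulated reward on a finite time grid. Our lower bound allows the learner and its policy to observe the state, the rewards and $W$ continuously. The theorem therefore holds under either convention.

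\begin{theorem}\label{thm:main}
There are $C=C(L,T)$ and $c,\varepsilon_0>0$, depending on $L,T,\cA$, such that for every $\varepsilon\in(0,\varepsilon_0)$,
\[
N(\varepsilon,d)\le C_\varepsilon\, d^{\,C/\varepsilon^2}\ \text{ for all } d,
\qquad
N(\varepsilon,d)\ge d^{\,c/\varepsilon^2}\ \text{ for all large } d .
\]
\end{theorem}

The two bounds follow from Theorems \ref{thm:actor} and \ref{thm:lower}. In Section 3 we append the accumulated reward to the state. This adds one dimension and multiplies $L$ by a constant, and lets us take $r=0$.

We use the following facts about Wiener chaos (Janson, 1997). A square-integrable function of a standard Gaussian vector $w$, with values in a Hilbert space, has an orthogonal expansion $F=\sum_{q\ge0}F_q$ into Hermite polynomials of degree $q$. It satisfies $\|\nabla F\|^2=\sum_q q\|F_q\|^2$. If $\tilde w$ is an independent copy of $w$, we call $w'=\rho w+\sqrt{1-\rho^2}\,\tilde w$ a \emph{$\rho$-copy} of $w$. Then $P_\rho F(w):=\E[F(w')\mid w]=\sum_q\rho^qF_q(w)$. Finally, a polynomial of degree at most $D$ satisfies the hypercontractive inequality
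\begin{equation}\label{eq:hyper}
\|F\|_{L^s}\le (s-1)^{D/2}\|F\|,\qquad s\ge2 .
\end{equation}

\section{Theoretical Foundation of a Universal Actor}

We first reduce the problem to a number of decisions that does not depend on $d$. We then divide the environments into cells, each described by polynomially many bits. Finally, we attach to each cell a policy that works throughout the cell.

\subsection{Time Discretization}

Fix $\eta\in(0,1)$ and an $\eta$-net $A\subset\cA$ of minimal size $m$. Put
\[
\ell=\lceil m/\eta^2\rceil,\quad K=\ell^3,\quad \tau=T/K,\quad t_k=k\tau,\quad D=\lceil\eta^{-2}\rceil .
\]
Let $w=(g,w_0,\dots,w_{K-1})$ be standard Gaussian in $\R^{d(K+1)}$. A \emph{word} $\alpha\in A^K$ determines the Euler path
\[
x_0=\Psi(g),\qquad x_{k+1}=x_k+\tau b(t_k,x_k,\alpha_k)+\sqrt\tau\,\sigma(t_k,x_k,\alpha_k)w_k .
\]
A random word is \emph{adapted} if, for some filtration $(\mathcal G_k)$, the variables $g,w_0,\dots,w_{k-1}$ and $\alpha_0,\dots,\alpha_k$ are $\mathcal G_k$-measurable and $w_k$ is independent of $\mathcal G_k$. Define $V_K=h$ and
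\begin{equation}\label{eq:dp}
V_k(x)=\max_{a\in A}\E V_{k+1}\big(x+\tau b(t_k,x,a)+\sqrt\tau\,\sigma(t_k,x,a)w_k\big).
\end{equation}
Thus $\E V_0(X_0)$ is the maximum of $\E h(x_K)$ over adapted words.

\begin{lemma}\label{lem:grid}
The functions $V_k$ are $C$-Lipschitz, and $V^*(M)\le\E V_0(X_0)+C\eta$.
\end{lemma}

Estimates of this kind are due to Krylov (1999) and Jakobsen et al.\ (2019); Jia et al.\ (2025) treat sampled stochastic policies. The rate in $\tau$ is immaterial here. We give a direct proof because we need constants free of $d$.

\subsection{Describing an Environment}

The \emph{record} of $M$ is the family $F^M=(F^M_\alpha)_{\alpha\in A^K}$ of vector-valued functions
\[
F^M_\alpha(w)=\Big(x_0,\ x_K,\ h(x_K),\ \sqrt\tau\,\big(x_k,\,b(t_k,x_k,\alpha_k),\,\sigma(t_k,x_k,\alpha_k)\big)_{k<K}\Big).
\]
We measure such families by
\begin{equation}\label{eq:star}
\|F\|_*^2:=\sup_{\alpha\text{ adapted}}\E|F_\alpha(w)|^2\le\sum_{\alpha\in A^K}\|F_\alpha\|^2 .
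\end{equation}

Here is the obstacle, informally. For a fixed word, truncating the Hermite expansion at degree $D$ leaves an error of order $\eta$. An adapted word, however, may equal $\alpha$ only on an event of probability $m^{-K}$, and the error may be concentrated there. Raising the degree to compensate would put $K$ into the exponent of $d$. Products of low-degree polynomials avoid this. They can follow rare events, yet they have only a constant factor more parameters than one polynomial.

\begin{definition}
A map between Euclidean spaces is \emph{$(D,R)$-simple} if it is a sum of at most $R$ products $z_1\cdots z_R\,Y$, where the $z_i$ are real polynomials, $Y$ is a vector-valued polynomial, and every factor has degree at most $D$ and $L^2$ norm at most $R$. It is \emph{strictly} $(D,R)$-simple if, in addition, the vector factors have degree at most $D-1$.
\end{definition}

The next lemma is the core of the paper.

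\begin{lemma}\label{lem:compress}
Given integers $D,R\ge1$ and $L,\delta>0$, there is an integer $R'$ such that the following holds in all dimensions. Let $x$ be $(D,R)$-simple, and let $\varphi$ be a vector-valued $L$-Lipschitz map with $|\varphi(0)|\le L$. Let $w'$ be an $e^{-1/D}$-copy of $w$. Then there is a strictly $(D,R')$-simple $G$ with
\begin{equation}\label{eq:compress}
|G(w)-G(w')|+|G(w)-\varphi(x(w))|\le 3L\,|x(w)-x(w')|+e(w,w'),
\end{equation}
where $\E\, e(w,w')^2\le\delta^2$.
\end{lemma}

The point is that $\delta$ can be arbitrarily small while $D$ stays fixed. Hence \eqref{eq:compress} survives conditioning on rare events.

The proof splits Gaussian polynomials into nearly independent pieces. For real polynomials, such decompositions appear in De and Servedio (2014), Kane (2017) and Herry et al.\ (2024), and the link between small contractions and Gaussian limits is due to Nualart and Peccati (2005). Our use of ultraproducts parallels that of Erman et al.\ (2019) in algebra. We need two further facts. The vector pieces have nearly deterministic inner products, and a Lipschitz map creates no new scalar pieces.

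Applying Lemma~\ref{lem:compress} along the Euler scheme gives the following.

\begin{theorem}\label{thm:cells}
The environments satisfying Assumption~\ref{ass:1} can be divided into at most $\exp(C_\eta d^{D+2})$ cells so that $\|F^M-F^{M'}\|_*\le C\eta$ whenever $M$ and $M'$ lie in the same cell.
\end{theorem}

\subsection{Robust Feedback}

Let $M'$ be close to the true environment, and let $V'_k$ be its value functions \eqref{eq:dp}. These are only Lipschitz. If the agent acts greedily for $M'$, a volatility error $\eta$ gives a loss bound of order $\eta\sqrt\tau$ per step, which is too large to sum. We therefore use the extremal shift of Krasovskii and Subbotin (1988), in the proximal form of Clarke et al.\ (1997).

Let $c_k=(1+C_1\tau)^{K-k}/\eta$, where $C_1=C_1(L,T)$ is the constant in \eqref{eq:onestep} below. Define
\begin{equation}\label{eq:critic}
U_k(x)=\max_{y}\big\{V'_k(y)-c_k|x-y|^2\big\}.
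\end{equation}
At time $t_k$ and state $x$, the policy $\pi^{M'}$ takes a Borel selection $y$ of the maximizer. It then plays, on $[t_k,t_{k+1})$, the action that attains \eqref{eq:dp} for $M'$ at $y$. This is a feedback policy and does not use the noise.

\begin{lemma}\label{lem:aim}
For any two environments, with $V_0$ and $X_0$ referring to $M$,
\[
J(\pi^{M'};M)\ge\E V_0(X_0)-C\big(\eta+\eta^{-1}\|F^M-F^{M'}\|_*^2\big).
\]
\end{lemma}

\subsection{Learning Algorithms}

Choose one environment $M'$ from each nonempty cell, and let $\Pi$ be the set of the policies $\pi^{M'}$. This family is fixed before any data are seen. We select from it by importance sampling, as in Kearns et al.\ (1999).

\medskip
\noindent\textbf{Algorithm 1 (Offline--Episodic Learning with the Universal Actor).}
\begin{enumerate}
\item Run $\lceil 8\log(|\Pi|/\eta)\rceil$ groups of $\lceil Cm^K/\eta^2\rceil$ episodes. In each episode, draw a word $\alpha$ uniformly from $A^K$ and hold $\alpha_k$ on $[t_k,t_{k+1})$.
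\item For each episode and each $\pi\in\Pi$, compute
\[
Z^\pi=m^K\,\mathbf 1\{\alpha_k=\pi(t_k,X_{t_k})\text{ for all }k<K\}\,h(X_T).
\]
\item Return the policy for which the median of the group means of $Z^\pi$ is largest.
\end{enumerate}

\begin{theorem}\label{thm:actor}
We have $\log|\Pi|\le C_\eta d^{D+2}$, and $\max_{\pi\in\Pi}J(\pi;M)\ge V^*(M)-C\eta$ for every environment. Algorithm 1 uses at most $C_\eta d^{D+2}$ episodes and has expected loss at most $C\eta$.
\end{theorem}

Taking $\eta=\varepsilon/C$ gives the upper bound of Theorem~\ref{thm:main}. The constant $C_\eta$ comes from a compactness argument and is not explicit. A more elementary argument gives an explicit bound with a larger exponent.

\begin{theorem}\label{thm:explicit}
There is $C'=C'(L,T,\cA)$ such that, for all $d$ and $\varepsilon\in(0,1)$,
\[
N(\varepsilon,d)\le(2d)^{(2/\varepsilon)^{C'}} .
\]
Suppose in addition that $X_0$ is deterministic and the increments of $W$ on the grid are observed. Then one learner meets this bound both in episodes and in the arithmetic operations and random draws needed to train and run its policy.
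\end{theorem}

\section{Extension to Ergodic Tasks}

In an ergodic task the agent follows one trajectory and cannot restart. If the dynamics forget their past, restarts are unnecessary.

\begin{assumption}\label{ass:2}
The functions $b,\sigma,r$ do not depend on time and satisfy Assumption~\ref{ass:1}(i). Moreover, $|r|\le L$, $|X_0|\le L$, and for a given $\lambda>0$ and all $x,y,a$,
\[
2\langle x-y,\,b(x,a)-b(y,a)\rangle+|\sigma(x,a)-\sigma(y,a)|^2\le-2\lambda|x-y|^2 .
\]
\end{assumption}

Let $\bar V=\sup_a\liminf_{t\to\infty}t^{-1}\E\int_0^t r(X_s,a_s)\dd s$.

\begin{theorem}\label{thm:ergodic}
For each $\varepsilon>0$ there are $C_\varepsilon,\kappa_\varepsilon$, depending also on $L,\lambda,\cA$, with the following property. For every $t\ge C_\varepsilon d^{\kappa_\varepsilon}$, some online learner achieves
\[
\frac1t\,\E\int_0^t r(X_s,a_s)\dd s\ge\bar V-\varepsilon
\]
in every environment satisfying Assumption~\ref{ass:2}.
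\end{theorem}

We do not determine the best exponent $\kappa_\varepsilon$.

\section{A Matching Example}

In the following environment the state moves along a line that the agent can see. The reward depends on the orientation of that line, which has to be learned.

Fix $k\ge2$. The state is $(y,z,u)$, where $y=(y_1,\dots,y_k)\in(\R^n)^k$, $z\in\R^\nu$ and $u\in\R$, and it starts at $0$. The integer $\nu$ will be proportional to $n$, and $\theta\in(0,1)$ will be a small constant. For a $\nu\times n^k$ matrix $G$, put
\[
\phi(y)=\frac{y_1}{|y_1|}\otimes\cdots\otimes\frac{y_k}{|y_k|},\qquad
v(y)=\min\Big\{1,\Big(\frac{4\sqrt k}{\theta}\min_j|y_j|-1\Big)_+\Big\}\,\frac{G\phi(y)}{\sqrt\nu}.
\]
Let $\chi_1,\chi_2,\chi_3\ge0$ be Lipschitz functions supported in the successive thirds of $[0,T]$, with $\int\chi_1^2=\int\chi_2^2=\int\chi_3=1$. Let $\psi:\cA\to[-1,1]$ be Lipschitz and take both values $\pm1$. Set $r=0$ and
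\begin{align*}
\dd y&=\theta\chi_1(t)(kn)^{-1/2}\dd W^1, &
\dd z&=\theta^2\chi_2(t)k^{-1/2}v(y)v(y)^\top\dd W^2,\\
\dd u&=\theta^2\chi_3(t)\psi(a)\dd t, &
h(y,z,u)&=\theta^2[u]\,\langle Pz,v(y)\rangle .
\end{align*}
Here $[\cdot]$ is truncation to $[-1,1]$, and $P$ is the projection onto the ball of radius $k^{-1/2}$. Replacing $v$ by $-v$ leaves the dynamics unchanged and reverses the reward.

\begin{theorem}\label{thm:lower}
There is $c=c(L,T,\cA)>0$ such that the following holds for every fixed $k\ge2$ and every sequence $N=o(d^{k-1})$. For all large $d$, any learner using $N$ episodes has expected loss at least $c/\sqrt k$ in some environment of this form that satisfies Assumption~\ref{ass:1}. This holds even if $W$ is observed.
\end{theorem}

Taking $k=\lfloor c^2/(2\varepsilon^2)\rfloor$ gives the lower bound of Theorem~\ref{thm:main}.

The example also shows why the Frobenius norm is needed. Suppose $\sigma(t,0,a)$ is bounded only in operator norm. We may then replace every factor $k^{\pm1/2}$ above by $1$. The same proof gives a loss $c$ for every $k$, so no polynomial bound holds at that fixed accuracy.

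Finally, the results determine the order of regret in high dimension. Consider $N=\lceil d^\kappa\rceil$ episodes, with $\kappa$ large and fixed. As $d\to\infty$, the minimax regret lies between two constant multiples of $N/\sqrt\kappa$. For the upper bound, run Algorithm 1 with $D+2\le\kappa-1$ and then commit to its output. For the lower bound, apply the proof of Theorem~\ref{thm:lower}, with $k=\lfloor\kappa\rfloor+2$ and one common prior, to each episode.

\section{Conclusion}

At any fixed accuracy, a general Lipschitz diffusion can be learned from polynomially many episodes in its dimension, and the degree of the polynomial has order $\varepsilon^{-2}$. Uniformly random actions provide enough exploration, and the actor can be chosen without knowing the environment.

Two questions remain. Can polynomial running time be achieved when only states and rewards are observed? Can the universal actor be given a smooth parameterization on which policy gradient converges?

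\appendix
\section*{Appendix A. Connections with Discrete Time}

The standard packing example shows that Theorem~\ref{thm:main} fails for MDPs. Let $\mathcal C$ be a set of at least $e^{cd}$ unit vectors at mutual distance at least $1$. Give them independent uniform signs $s_\xi$, and put $s(x)=\sum_{\xi\in\mathcal C}s_\xi(1-2|x-\xi|)_+$. This function is $2$-Lipschitz.

Starting from $0$, the state makes one transition $x\mapsto x+\xi$, with $\xi$ uniform on $\mathcal C$. The agent then chooses $a\in\{-1,1\}$ and receives $a\,s(x)$. The transition is known, has increments of length one, and is $1$-Lipschitz in every Wasserstein distance. The optimal value is $1$. After $N\le|\mathcal C|/2$ episodes, the next state is new with probability at least $1/2$, and then its sign is independent of the data. The expected loss is therefore at least $1/2$.

Taking $X_0$ uniform on $\mathcal C$ shows in the same way that Assumption~\ref{ass:1}(iii) cannot be weakened to boundedness of $X_0$.

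\section*{Appendix B. Proofs of Statements}

We repeatedly use It\^o's isometry and Gronwall's inequality, whose constants are free of dimension in the Frobenius norm. In particular, let $X$ be driven by an adapted word held on the grid, and let $\sqrt\tau w_k=W_{t_{k+1}}-W_{t_k}$. Then
\begin{equation}\label{eq:euler}
\E|X_s|^2+\E|x_k|^2\le C,\qquad \E|X_s-x_k|^2\le C\tau\le C\eta^2\quad\text{for }|s-t_k|\le\tau .
\end{equation}

\subsection*{Proof of Lemma \ref{lem:grid}}

Running the same word and noise from two starting points shows that $V_k$ is $C$-Lipschitz.

Divide $[0,T]$ into $\ell$ windows, each of length $\ell^2\tau$. In the \emph{frozen} dynamics, actions lie in $A$, and the time and state arguments of $b,\sigma$ are held at their values at the start of the window. Rounding a control to $A$ and freezing changes $X_T$ by at most $C(\eta+\ell^{-1/2})\le C\eta$ in $L^2$.

Let $v^{(n)}$ be the optimal frozen value when actions change only at multiples of $\tau/n$. Such controls approximate any $A$-valued control in measure as $n\to\infty$, and the frozen states then converge in $L^2$. For $n=1$, the frozen and Euler states differ by at most $C\ell^{-1/2}$. Hence
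\[
V^*\le\sup_n v^{(n)}+C\eta,\qquad v^{(1)}\le\E V_0(X_0)+C\eta .
\]
It remains to compare $v^{(n)}$ with $v^{(1)}$.

Consider one window starting from $x$, with frozen coefficients $b_a,\sigma_a$, and a $C$-Lipschitz payoff at its end. For each $a\in A$, form a deck of independent cards with law $\mathcal N(\tau b_a/n,\tau\sigma_a\sigma_a^\top/n)$. An optimal fine strategy draws $\ell^2n$ cards, choosing each deck from the cards already drawn. Let $S$ be their sum.

A coarse player simulates this strategy. Whenever it needs a card not yet uncovered, she uncovers a pack consisting of the next $n$ cards of that deck. She uncovers between $\ell^2$ and $\ell^2+m$ packs. Let $S'$ be the sum of the first $\ell^2$ packs, and $S''$ the sum of all of them. Each pack is fresh when chosen, so $S'$ is the increment under an admissible strategy with $n=1$.

The difference $S''-S'$ consists of at most $m$ predictably chosen packs. The difference $S''-S$ consists of at most $mn$ cards unseen by the fine strategy, whose numbers in each deck are determined by the cards it has seen. Bounding the drift and martingale parts separately gives
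\[
\E|S-S'|\le2L(1+|x|)\big(m\tau+\sqrt{m\tau}\big)\le C(1+|x|)\sqrt{m\tau}.
\]
Take as payoff the frozen value function for $n=1$, which is $C$-Lipschitz. Along any fine control, its expectation increases by at most $C\sqrt{m\tau}$ per window. Thus $v^{(n)}-v^{(1)}\le C\ell\sqrt{m\tau}\le C\sqrt{m/\ell}\le C\eta$. \qed

\subsection*{Proof of Lemma \ref{lem:compress}}

Suppose the lemma fails. For each $j\in\mathbb N$, choose a counterexample $(x,\varphi)$ to $R'=j$. We suppress $j$ from the notation. Embed all target spaces in $\ell^2$. It suffices to find an $\ell^2$-valued $G$, because projecting onto the target space of $\varphi$ preserves strict simplicity and \eqref{eq:compress}.

Fix a free ultrafilter on $\mathbb N$. Limits in $j$ are taken along it, and $o(1)$ denotes a sequence whose norm tends to $0$. By \eqref{eq:hyper}, an $o(1)$ polynomial of bounded degree stays $o(1)$ when multiplied by a polynomial of bounded degree and norm.

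\medskip\noindent\emph{Step 1: Primitive elements.}
Let $\cH_q$ be the space of $L^2$-bounded sequences in the $q$th real chaos, with inner product $\lim\E\langle\cdot,\cdot\rangle$, modulo null sequences. Define $\cV_q$ in the same way for the $\ell^2$-valued chaos. These ultraproducts are Hilbert spaces.

A chaos element is a multiple integral $I_q(S)$. The tensor $S$ is symmetric in $q$ input indices and, in the vector case, has one output index. The Wick product $I_p(S)\diamond I_q(S')=I_{p+q}(S\otimes S')$ is bounded bilinear, so it acts on the ultraproducts. The product formula says that $I_p(S)I_q(S')$ is the sum, over all partial matchings of the input indices of $S$ with those of $S'$, of the multiple integrals of the contracted tensors.

Call an element of $\cH_q$, $q\ge1$, \emph{primitive} if it is orthogonal to $\cH_r\diamond\cH_{q-r}$ for $0<r<q$. Call an element of $\cV_q$, $q\ge0$, primitive if it is orthogonal to $\cH_r\diamond\cV_{q-r}$ for $0<r\le q$.

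Let $|S|_r$ be the operator norm of $S$ viewed as a matrix, with $r$ input indices on one side and all other indices on the other. Testing against its top singular vectors shows that a primitive $I_q(S)$ has $|S|_r\to0$ for the stated values of $r$. Contracting $S$ with a tensor $S'$ along all indices on either side gives a tensor of norm at most $|S|_r|S'|$.

Choose orthonormal bases of the primitive subspaces. Denote the scalar basis elements by $z_i$, of orders $q_i$, and the vector ones by $Y_l$, of orders $p_l$. For a finitely supported multi-index $\beta$, put $q(\beta)=\sum_i\beta_iq_i$. By induction on $q$, the Wick monomials $z^{\diamond\beta}$ with $q(\beta)=q$ span a dense subspace of $\cH_q$. Likewise, the $z^{\diamond\beta}\diamond Y_l$ with $q(\beta)+p_l=q$ span a dense subspace of $\cV_q$.

\medskip\noindent\emph{Step 2: Products.}
Let $\He_\beta$ be the product of monic Hermite polynomials with degrees $\beta_i$. We claim that
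\begin{equation}\label{eq:wick}
\He_\beta(z)=z^{\diamond\beta}+o(1),\qquad \He_\beta(z)Y_l=z^{\diamond\beta}\diamond Y_l+o(1).
\end{equation}
Let $B_\beta$ be either Wick monomial, and expand $z_iB_\beta$ by the product formula. The empty matching gives $B_{\beta+e_i}$. The other matchings are of three kinds.
\begin{itemize}
\item If $z_i$ shares between $1$ and $q_i-1$ indices with some factor, the term is $o(1)$ because $z_i$ is primitive. Further contractions are bounded by Cauchy--Schwarz.
\item If $z_i$ shares all its indices with $Y_l$, or with a scalar factor of higher order, the term is $o(1)$ because that factor is primitive.
\item The complete matchings with a scalar factor $z_{i'}$ of the same order remove that factor and contribute $\E z_iz_{i'}\to\mathbf 1_{i=i'}$.
\end{itemize}
Hence $z_iB_\beta=B_{\beta+e_i}+\beta_iB_{\beta-e_i}+o(1)$. This is the Hermite recursion, and \eqref{eq:wick} follows by induction.

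Taking expectations in \eqref{eq:wick} shows that any finite set of the $z_i$ converges in moments to independent standard Gaussians $Z_i$. Let $w'$ be a $\rho$-copy of $w$, with $\rho\in(0,1]$. By \eqref{eq:wick}, $P_\rho[\He_\beta(z)]=\rho^{q(\beta)}\He_\beta(z)+o(1)$. So the pairs $(z_i(w),z_i(w'))$ converge jointly in moments to independent Gaussian pairs $(Z_i,Z_i')$ with correlations $\rho^{q_i}$.

Next, apply the product formula to $\langle Y_l(w),Y_{l'}(w')\rangle$ on the space of $(w,\tilde w)$. The output indices are always contracted. A term that leaves an input index of either factor unmatched is $o(1)$, because that factor is primitive. Only the expectation remains, so
\begin{equation}\label{eq:gram}
\langle Y_l(w),Y_{l'}(w')\rangle=\rho^{p_l}\mathbf 1_{l=l'}+o(1).
\end{equation}

\medskip\noindent\emph{Step 3: The limit model.}
Consider families $f=(f_l)$ of functions of $Z$ with $\|f\|^2=\sum_l\E f_l(Z)^2<\infty$. Each involves only countably many indices $i$ and $l$. Define
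\[
N_\rho f=\Big(\sum_l\big[f_l(Z)^2+f_l(Z')^2-2\rho^{p_l}f_l(Z)f_l(Z')\big]\Big)^{1/2}.
\]
Pointwise, this is a seminorm in $f$, and
\begin{equation}\label{eq:N}
2^{-1/2}|f(Z)-f(Z')|\le N_\rho f\le|f(Z)|+|f(Z')| .
\end{equation}

Call $f$ \emph{polynomial} if it has finitely many nonzero components, all polynomials. For such $f$, put $\Theta f=\sum_lf_l(z)Y_l$. Step 2 gives $\lim\|\Theta f\|=\|f\|$. Say that a sequence $F$ is \emph{represented} by $f$ if $\lim\|F-\Theta\tilde f\|=\|f-\tilde f\|$ for every polynomial $\tilde f$.

Every sequence with $\|F\|+\|\nabla F\|$ bounded is represented. Indeed, its chaos tails are uniformly small. By Step 1 and \eqref{eq:wick}, it is therefore approximated arbitrarily well by sequences $\Theta\tilde f$. The approximating $\tilde f$ are Cauchy, and their limit represents $F$.

We also have a transfer principle. For finitely many represented sequences,
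\begin{equation}\label{eq:transfer}
\big(|F(w)|,\ |F(w)-F(w')|\big)\ \longrightarrow\ \big(|f(Z)|,\ N_\rho f\big)
\end{equation}
jointly in law, together with second moments. For $F=\Theta f$, this follows by expanding the squares and using \eqref{eq:gram}. The general case follows by $L^2$ approximation and \eqref{eq:N}.

\medskip\noindent\emph{Step 4: A Lipschitz map creates no scalar variables of high order.}
The sequence $x$ has bounded degree and, by \eqref{eq:hyper}, bounded norm. Thus $\|\nabla x\|$ is bounded, and so is $\|\nabla(\varphi\circ x)\|\le L\|\nabla x\|$. Let $\xi$ and $f$ represent $x$ and $\varphi\circ x$.

Each factor of $x$ has degree at most $D$. It is approximated by combinations of the left sides of \eqref{eq:wick} of degree at most $D$ in $w$, and these involve only $z_i$ with $q_i\le D$. By \eqref{eq:hyper} and H\"older's inequality, the approximations can be multiplied. Therefore $\xi$ depends only on the $Z_i$ with $q_i\le D$.

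The Lipschitz property and \eqref{eq:transfer} give $N_\rho f\le LN_\rho\xi$ almost surely. By \eqref{eq:N},
\begin{equation}\label{eq:lip}
|f(Z)-f(Z')|^2\le2L^2(N_\rho\xi)^2\quad\text{a.s.}
\end{equation}
Fix $i$ with $q_i>D$, and let $\rho<1$. The law of $(Z_i,Z_i')$ has the same null sets as the product Gaussian law. So \eqref{eq:lip} still holds when $Z_i'$ is replaced by an independent Gaussian, and its right side is unchanged.

Take expectations and let $\rho\uparrow1$. By the Hermite expansion, the right side tends to $0$. The left side tends to twice the squared norm of the terms of $f$ that involve $Z_i$. These terms therefore vanish. Hence $f$, too, depends only on the $Z_i$ with $q_i\le D$.

\medskip\noindent\emph{Step 5: Truncation.}
Now set $\rho=e^{-1/D}$ and $\bar f_l=f_l\mathbf 1\{p_l<D\}$. Every summand of $(N_\rho f)^2$ is nonnegative, so $N_\rho\bar f\le N_\rho f$. When $p_l\ge D$, the summand is at least $(1-\rho^{2p_l})f_l(Z)^2\ge f_l(Z)^2/4$. Thus
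\[
N_\rho\bar f+|\bar f(Z)-f(Z)|\le3N_\rho f\le3LN_\rho\xi .
\]
Let $\tilde f$ be a finite part of the Hermite expansion of $\bar f$ with $\|\tilde f-\bar f\|\le\delta/4$. Replacing $\bar f$ by $\tilde f$ adds at most $3\delta/4$ in $L^2$ to the left side.

By \eqref{eq:transfer}, $G=\Theta\tilde f$ satisfies \eqref{eq:compress} for all $j$ in a set belonging to the ultrafilter. It is a fixed polynomial expression in finitely many $z_i$ with $q_i\le D$ and $Y_l$ with $p_l<D$. So it is strictly $(D,R')$-simple for some $R'$ independent of $j$. The set contains some $j\ge R'$, which is a contradiction. \qed

\subsection*{Proof of Theorem \ref{thm:cells}}

\emph{Construction.} Let $\hat x_0$ be the Hermite truncation of $\Psi$ at degree $D$. Suppose $\hat x_k$ has been defined as a simple function of $(g,w_0,\dots,w_{k-1})$ for each prefix $(\alpha_0,\dots,\alpha_{k-1})$.

For each $\alpha_k$, apply Lemma~\ref{lem:compress} on that Gaussian space, with $\varphi=(b,\sigma)(t_k,\cdot,\alpha_k)$ and $\delta^2=1/(Dm^K)$. Call the result $(\hat b_k,\hat\sigma_k)$, and set
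\[
\hat x_{k+1}=\hat x_k+\tau\hat b_k+\sqrt\tau\,\hat\sigma_kw_k .
\]
The matrix factors $Y$ of $\hat\sigma_k$ have degree at most $D-1$, and $\|Yw_k\|=\|Y\|$. So $\hat x_{k+1}$ is again simple with the same $D$. Finally, apply the lemma to $h$ and $\hat x_K$ to obtain $\hat h$.

Assemble these functions into a family $\hat F$ in the same way as the record. Every $\hat F_\alpha$ is $(D,R)$-simple, with $R$ depending only on $D,K,m,L,T$.

\emph{Error.} Fix an adapted word $\alpha$. Let $w'$ be an $e^{-1/D}$-copy of $w$, with $\tilde w$ independent of everything else. A prime will mean evaluation at $w'$ with the \emph{same} random word. Write $b_k,\sigma_k$ for the coefficients along the Euler path, and put
\[
\Delta_k=\hat x_k-\hat x_k',\qquad \Gamma_k=\hat x_k-x_k,\qquad u_k=\E(|\Delta_k|^2+|\Gamma_k|^2).
\]
The Hermite expansion of $\Psi$ gives $u_0\le3L^2/D$. Moreover,
\begin{align*}
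\Delta_{k+1}&=\Delta_k+\tau(\hat b_k-\hat b_k')+\sqrt\tau(\hat\sigma_k-\hat\sigma_k')w_k'+\sqrt\tau\,\hat\sigma_k(w_k-w_k'),\\
\Gamma_{k+1}&=\Gamma_k+\tau(\hat b_k-b_k)+\sqrt\tau(\hat\sigma_k-\sigma_k)w_k .
\end{align*}
The remainder in \eqref{eq:compress}, evaluated at the random word, has second moment at most $m^K\delta^2=1/D$. Hence each of the four coefficient differences above has second moment at most $C(u_k+1/D)$. In particular, $\E|\hat\sigma_k|^2\le C(1+u_k)$.

The noise terms are conditionally centered, and $w_k-w_k'$ has covariance at most $(2/D)I$. It follows that
\[
u_{k+1}\le(1+C\tau)u_k+C\tau/D ,
\]
so $u_k\le C/D$ for all $k$. Using \eqref{eq:compress} also for $\hat h$, we obtain $\|F^M-\hat F\|_*\le C\eta$.

\emph{Counting.} Each $\hat F_\alpha$ has $d(K+1)$ inputs and at most $6Kd^2$ outputs. Its factors therefore range over a bounded set in a space of dimension at most $C_\eta d^{D+2}$. By \eqref{eq:hyper} and H\"older's inequality, the map from the factors to $\hat F_\alpha\in L^2$ is $C_\eta$-Lipschitz.

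These functions thus have an $\eta m^{-K/2}$-net of size $\exp(C_\eta d^{D+2})$. Assign to $M$ the list of net points closest to its $m^K$ functions $\hat F_\alpha$. By \eqref{eq:star}, two environments with the same list have records within $C\eta$. \qed

\subsection*{Proof of Lemma \ref{lem:aim}}

Primes now refer to $M'$. Run $\pi^{M'}$ in $M$, and write $\E_k$ for conditional expectation at time $t_k$. Let $x=X_{t_k}$, and let $y$ and $a$ be the point and action chosen by the policy. Using the true noise, put
\[
Y=y+\tau b'(t_k,y,a)+\sigma'(t_k,y,a)(W_{t_{k+1}}-W_{t_k}).
\]
Then $\E_kV'_{k+1}(Y)=V'_k(y)$. For $s\in[t_k,t_{k+1})$, let
\[
e_s=|b(s,X_s,a)-b'(t_k,x,a)|+|\sigma(s,X_s,a)-\sigma'(t_k,x,a)| .
\]
The coefficients driving $X$ and $Y$ differ by at most $e_s+2L|x-y|$. Expanding the square gives
\begin{equation}\label{eq:onestep}
\E_k|X_{t_{k+1}}-Y|^2\le(1+C_1\tau)|x-y|^2+C_1\E_k\int_{t_k}^{t_{k+1}}e_s^2\dd s .
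\end{equation}
Use $Y$ as a candidate in \eqref{eq:critic} at time $t_{k+1}$. Since $(1+C_1\tau)c_{k+1}=c_k\le C/\eta$,
\[
\E_kU_{k+1}(X_{t_{k+1}})\ge U_k(x)-\frac C\eta\,\E_k\int_{t_k}^{t_{k+1}}e_s^2\dd s .
\]
We have $U_0\ge V_0'$ and $U_K\le h'+L^2\eta/4$. Summing over $k$ yields
\begin{equation}\label{eq:sum}
\E h'(X_T)\ge\E V_0'(X_0)-C\eta-\frac C\eta\,\E\int_0^Te_s^2\dd s .
\end{equation}

Let $\omega=\|F^M-F^{M'}\|_*$. The actions played form an adapted word. Let $x_k$ and $x_k'$ be its Euler paths in $M$ and $M'$. Then
\begin{align*}
|b(s,X_s,a)-b'(t_k,X_{t_k},a)|\le{}&|b(t_k,x_k,a)-b'(t_k,x_k',a)|\\
&+L\big(\sqrt\tau+|X_s-x_k|+|x_k-x_k'|+|X_{t_k}-x_k|\big),
\end{align*}
and similarly for $\sigma$ and $h$. With \eqref{eq:euler}, this gives
\[
\E\int_0^Te_s^2\dd s\le C(\eta^2+\omega^2),\qquad \E|h(X_T)-h'(X_T)|\le C(\eta+\omega).
\]
The record contains $x_0$ and $h(x_K)$, so $\E V_0'(X_0)\ge\E V_0'(x_0')-C\omega\ge\E V_0(X_0)-C\omega$. Insert these bounds in \eqref{eq:sum} and use $\omega\le\eta+\omega^2/\eta$. \qed

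\subsection*{Proof of Theorem \ref{thm:actor}}

The statements about $\Pi$ follow from Theorem~\ref{thm:cells} and Lemmas \ref{lem:grid} and \ref{lem:aim}.

For each $\pi$, we have $\E Z^\pi=J(\pi;M)$ and $\E(Z^\pi)^2\le Cm^K$. By Chebyshev's inequality, each group mean is within $\eta$ of $J(\pi;M)$ with probability at least $3/4$. By Hoeffding's inequality, the median fails to be within $\eta$ with probability at most $\eta/|\Pi|$. So, with probability at least $1-\eta$, the output is within $2\eta$ of the best policy in $\Pi$. On the remaining event the loss is at most $C$. \qed

\subsection*{Proof of Theorem \ref{thm:explicit}}

Let $\rho=e^{-1/D}$. Repeating the estimate of $\Delta_k$ for the Euler path itself gives $\E|F^M_\alpha(w)-F^M_\alpha(w')|^2\le C/D$ for every adapted word. By Jensen's inequality, $\|F^M-P_\rho F^M\|_*\le C\eta$.

Truncate $P_\rho F^M_\alpha$ at degree $D'=\lceil D\log(m^KD)\rceil$. By \eqref{eq:star}, the squared error is at most $Cm^K\rho^{2D'}\le C\eta^2$. The truncations lie in a ball of radius $C$ in a space of dimension at most $6Kd^2(d(K+1)+1)^{D'}$. Take an $\eta m^{-K/2}$-net of this ball and continue as in Theorems \ref{thm:cells} and \ref{thm:actor}. Since $m$, $K$ and $D'$ are polynomial in $1/\eta$, the first claim follows.

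For the second claim, let $H_\alpha(w)=h(x_K)$, and let $G_\alpha(w)=\E[h(X_T)\mid w]$ under the fixed word $\alpha$. Given an adapted word, fill in independent Brownian bridges between the grid times. Then \eqref{eq:euler} and Jensen's inequality give $\|G-H\|_*\le C\eta$. A word adapted to $w$ is also adapted to $w'$, so $P_\rho$ is a contraction for $\|\cdot\|_*$. Thus $\|P_\rho G-H\|_*\le C\eta$.

Play each word repeatedly, and estimate the normalized Hermite coefficients of $G_\alpha$ up to degree $D'$ by sample means. Since $\E h(X_T)^4\le C$, one sample has variance at most $C3^{D'}$ by \eqref{eq:hyper}. Use $\lceil m^K\eta^{-2}(3d(K+1)+3)^{D'}\rceil$ episodes per word, and multiply the estimates of degree $q$ by $\rho^q$. The resulting polynomials satisfy $\E\|\hat G-H\|_*^2\le C\eta^2$.

Truncate $\hat G$ to $[-1/\eta,1/\eta]$. Under every adapted word, its mean distance from $H$ is at most $\|\hat G-H\|_*+C\eta$. It therefore suffices to maximize this known payoff to within $\eta$.

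We do so by sparse sampling (Kearns et al., 2002). At each history, estimate every action value recursively from $s$ simulated successors per action, and act greedily. Let $\epsilon_k$ be the supremum, over histories of length $k$, of the sum over actions of the mean absolute errors. Then $\epsilon_K=0$ and $\epsilon_k\le m(\epsilon_{k+1}+\eta^{-1}s^{-1/2})$. The greedy policy loses at most $2\sum_k\epsilon_k$, which is at most $\eta$ for $s=\lceil4K^4m^{2K}\eta^{-4}\rceil$. Each decision takes at most $(ms)^K$ evaluations of $\hat G$. All these counts satisfy the stated bound. \qed

\subsection*{Proof of Theorem \ref{thm:ergodic}}

In this proof $C$ depends only on $L$ and $\lambda$. By It\^o's formula, two solutions with the same control and noise satisfy $\E|X_s-\tilde X_s|^2\le e^{-2\lambda s}\E|X_0-\tilde X_0|^2$. Also, $\sup_s\E|X_s|^2\le C$ under any control.

Let $T=\eta^{-2}$, and let $V^*$ be the optimal reward on $[0,T]$ from state $0$, with $h=0$. Cut a trajectory into blocks of length $T$, and compare each block with the solution restarted from $0$. This shows $T\bar V\le V^*+C$.

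Apply Lemma~\ref{lem:grid} and Theorem~\ref{thm:cells} to this episodic problem. Choose their accuracy parameter so small that the value error, the $L^2$ Euler error and the cell diameters are all at most $\eta$, and that $\tau\le\min\{1,\lambda/(2L^2)\}$. The logarithm of the number of cells is still polynomial in $d$.

From each cell that contains one, choose an $M'$ satisfying Assumption~\ref{ass:2}. Let $V'_k$ be its optimal Euler reward from $t_k$ onward, as a function of the original state. Define $\pi^{M'}$ through \eqref{eq:critic} with $c_k\equiv1/\eta$, and let $\Pi$ be the set of these policies.

We follow the proof of Lemma~\ref{lem:aim}, adding the discrepancy in $r$ to $e_s$. Dissipativity of $M'$ improves \eqref{eq:onestep} to
\[
\E_k|X_{t_{k+1}}-Y|^2\le(1-\lambda\tau)|x-y|^2+C\,\E_k\int_{t_k}^{t_{k+1}}e_s^2\dd s .
\]
The running rewards at $X_s$ and at $y$ differ by at most
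\[
L|x-y|+e_s\le C\eta+\eta^{-1}\big(\lambda|x-y|^2+e_s^2\big).
\]
Hence
\[
\E_k\Big[\int_{t_k}^{t_{k+1}}r(X_s,a)\dd s+U_{k+1}(X_{t_{k+1}})\Big]\ge U_k(x)-C\tau\eta-\frac C\eta\,\E_k\int_{t_k}^{t_{k+1}}e_s^2\dd s .
\]
Let $M'$ represent the true cell, and start a block at any state $x$. Comparison with the solution started at $0$ gives $\E\int_0^Te_s^2\dd s\le C(|x|^2+T\eta^2)$. Also, $U_K=0$ and $U_0(x)\ge V_0'(0)-|x|^2/\eta$. Summing over $k$ and dividing by $T$, the expected average reward of $\pi^{M'}$ on the block is at least $\bar V-C\eta(1+|x|^2)$.

The learner uses exponential weights over $\Pi$, as in Auer et al.\ (2002). In each block, with probability $\eta$, it plays a uniform word. It then scores each policy by $m^K/\eta$ times the block's average reward if the policy agrees with the word, and by $0$ otherwise. In the other blocks it plays a policy drawn from the weights and records zero scores.

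The scores are bounded by $B=Lm^K/\eta$. The conditional mean of a policy's score is its expected average reward from the current state. Over $N$ blocks, exponential weights has pathwise regret at most $2B\sqrt{N\log|\Pi|}$ for these scores. Taking expectations, the learner's average reward is at least
\[
\bar V-C\eta-2B\sqrt{\log|\Pi|/N}.
\]
A final incomplete block costs at most $2L/N$. Take $\eta$ to be a small multiple of $\varepsilon$ and $N\ge\eta^{-1}+B^2\eta^{-2}\log|\Pi|$. \qed

\subsection*{Proof of Theorem \ref{thm:lower}}

Let $G$ have independent standard Gaussian entries.

\emph{Regularity.} Let $y\ne y'$ range over the product of $k$ unit spheres. Let $S$ consist of all $\phi(y)$ and all $(\phi(y)-\phi(y'))/|y-y'|$. The inequality $1-\prod_js_j\le\sum_j(1-s_j)$ for $s_j\in[-1,1]$ shows that $S$ lies in the unit ball. For a standard Gaussian tensor $\Xi$, telescoping gives
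\[
\E\sup_{s\in S}\langle\Xi,s\rangle\le\sqrt k\,\E\sup_y|\langle\Xi,\phi(y)\rangle|\le B_k\sqrt n ,
\]
with $B_k\ge1$ depending only on $k$. For the last inequality, the supremum is at most twice the maximum over a product of $1/(2k)$-nets, which has at most $(1+4k)^{kn}$ points.

Set $\nu=\lceil B_k^2n\rceil$. For unit vectors $e,e'$ and $s,s'\in S$, we have $|e\otimes s-e'\otimes s'|^2\le|e-e'|^2+|s-s'|^2$. The Sudakov--Fernique inequality therefore gives Chevet's bound
\[
\E\sup_{s\in S}|Gs|\le\sqrt\nu+B_k\sqrt n\le2\sqrt\nu .
\]
By Gaussian concentration, the event $\mathcal E=\{\sup_{s\in S}|Gs|\le3\sqrt\nu\}$ has probability at least $1-e^{-\nu/2}$.

Where the cutoff in $v$ is nonzero, each map $y_j\mapsto y_j/|y_j|$ is $(4\sqrt k/\theta)$-Lipschitz. So on $\mathcal E$ we have $|v|\le3$, and $v$ is $(24\sqrt k/\theta)$-Lipschitz. The factors $k^{-1/2}$ in the volatility of $z$ and in $P$ cancel this $\sqrt k$. Assumption~\ref{ass:1} thus holds on $\mathcal E$ for some $\theta=\theta(L,T,\cA)$ independent of $k$ and $n$.

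The dimension is $kn+\nu+1$. Given $d$, take the largest $n$ that fits and pad with idle coordinates. Then $n$ is proportional to $d$, and $N=o(n^{k-1})$.

\emph{The optimal value.} From time $T/3$ on, $y$ is constant. Let $v=v(y)$ and $\zeta=\int\chi_2\dd W^2\sim\mathcal N(0,I_\nu)$. The reward is $\theta^2u_TQ$, where $|u_T|\le\theta^2$ and
\[
Q=\langle Pz_{2T/3},v\rangle=k^{-1/2}\,|v|\,\big[\theta^2|v|\langle v,\zeta\rangle\big].
\]
An agent who knows $G$ can achieve $u_T=\theta^2\operatorname{sign}Q$. As $n\to\infty$, we have $|v|\to1$ in $L^2$, and $\langle v,\zeta\rangle$ tends in law to a standard Gaussian. Hence $\E[V^*\mid\mathcal E]\ge2c/\sqrt k$ for large $n$, with $c>0$ depending only on $\theta$.

\emph{The learner's value.} Let $y^1,\dots,y^N$ be the positions of $y$ at time $T/3$ in the training episodes, and let $y$ now be its position in a test episode. They do not depend on the actions or on $G$. Reveal to the learner all the Brownian paths and all the vectors $G\phi(y^i)$. With its own randomness, these determine the training data.

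Given this information, $\xi=G\phi(y)/\sqrt\nu$ has law $\mathcal N(\mu,(1-q)I/\nu)$. Here $q$ is the squared length of the projection of $\phi(y)$ onto the span of the $\phi(y^i)$. Since $\E\phi(y)\phi(y)^\top=n^{-k}I$,
\[
\E|\mu|^2=\E q\le Nn^{-k}=o(1/\nu).
\]
Replacing $\mu$ by $0$ changes the joint law in total variation by at most
\[
\E\min\big\{1,\sqrt\nu\,|\mu|/\sqrt{1-q}\big\}=o(1).
\]

Before the terminal reward, the observations in the test episode depend on $\xi$ only through $\xi\xi^\top$. So $u_T$ is even in $\xi$, while $Q$ is odd. After the replacement, the expected reward is therefore $0$.

Under both laws the reward is bounded by $|\xi|$, and $\E|\xi|^2\le1$. By Cauchy--Schwarz, the learner's true expected reward is $o(1)$, uniformly over learners. Conditioning on $\mathcal E$ changes it by $o(1)$. The loss averaged over $G\in\mathcal E$ is thus at least $c/\sqrt k$ for large $d$. \qed

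\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Adcock, B., Griebel, M., and Maier, G. (2024). The sample complexity of learning Lipschitz operators with respect to Gaussian measures. arXiv:2410.23440.

Auer, P., Cesa-Bianchi, N., Freund, Y., and Schapire, R. (2002). The nonstochastic multiarmed bandit problem. \emph{SIAM J. Comput.} 32.

Basei, M., Guo, X., Hu, A., and Zhang, Y. (2022). Logarithmic regret for episodic continuous-time linear-quadratic reinforcement learning over a finite-time horizon. \emph{J. Mach. Learn. Res.} 23.

Bayraktar, E., Kara, A. D., Pradhan, S., and Y\"uksel, S. (2026). Reinforcement learning for discounted and ergodic control of diffusion processes. arXiv:2603.13155.

Bizeul, P. and Klartag, B. (2025). Entropy and learning of Lipschitz functions under log-concave measures. arXiv:2509.10355.

Blanchet, J., Hao, L., and Xu, R. (2026). Frequency-uniform log-regret reinforcement learning for diffusions. arXiv:2610.36758.

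Chow, C.-S. and Tsitsiklis, J. N. (1989). The complexity of dynamic programming. \emph{J. Complexity} 5.

Clarke, F. H., Ledyaev, Y. S., and Subbotin, A. I. (1997). The synthesis of universal feedback pursuit strategies in differential games. \emph{SIAM J. Control Optim.} 35.

De, A. and Servedio, R. (2014). Efficient deterministic approximate counting for low-degree polynomial threshold functions. \emph{STOC}.

Erman, D., Sam, S. V., and Snowden, A. (2019). Big polynomial rings and Stillman's conjecture. \emph{Invent. Math.} 218.

Herry, R., Malicet, D., and Poly, G. (2024). Limit distributions for polynomials with independent and identically distributed entries. Preprint.

Huang, Y., Jia, Y., and Zhou, X. Y. (2025). Sublinear regret for a class of continuous-time linear-quadratic reinforcement learning problems. \emph{SIAM J. Control Optim.} 63.

Jakobsen, E. R., Picarelli, A., and Reisinger, C. (2019). Improved order 1/4 convergence for piecewise constant policy approximation of stochastic control problems. arXiv:1901.01193.

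Janson, S. (1997). \emph{Gaussian Hilbert Spaces}. Cambridge University Press.

Jia, Y., Ouyang, D., and Zhang, Y. (2025). Accuracy of discretely sampled stochastic policies in continuous-time reinforcement learning. arXiv:2503.09981.

Jia, Y. and Zhou, X. Y. (2022a). Policy evaluation and temporal-difference learning in continuous time and space: A martingale approach. \emph{J. Mach. Learn. Res.} 23.

Jia, Y. and Zhou, X. Y. (2022b). Policy gradient and actor--critic learning in continuous time and space: Theory and algorithms. \emph{J. Mach. Learn. Res.} 23. arXiv:2111.11232.

Jia, Y. and Zhou, X. Y. (2023). q-Learning in continuous time. \emph{J. Mach. Learn. Res.} 24.

Kane, D. (2017). A structure theorem for poorly anticoncentrated polynomials of Gaussians and applications to the study of polynomial threshold functions. \emph{Ann. Probab.} 45.

Kearns, M., Mansour, Y., and Ng, A. Y. (1999). Approximate planning in large POMDPs via reusable trajectories. \emph{NIPS}.

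Kearns, M., Mansour, Y., and Ng, A. Y. (2002). A sparse sampling algorithm for near-optimal planning in large Markov decision processes. \emph{Machine Learning} 49.

Krasovskii, N. N. and Subbotin, A. I. (1988). \emph{Game-Theoretical Control Problems}. Springer.

Krylov, N. V. (1999). Approximating value functions for controlled degenerate diffusion processes by using piece-wise constant policies. \emph{Electron. J. Probab.} 4.

Linial, N., Mansour, Y., and Nisan, N. (1993). Constant depth circuits, Fourier transform, and learnability. \emph{J. ACM} 40.

Ma, J., Wang, G., Zhang, J., and Zhou, X. Y. (2026). Learning to solve stochastic controls with unknown drifts and running rewards: Theory, algorithms and convergence. arXiv:2609.14972.

Mou, W. (2026). Continuous-time reinforcement learning: Ellipticity enables model-free value function approximation. Preprint.

Nualart, D. and Peccati, G. (2005). Central limit theorems for sequences of multiple stochastic integrals. \emph{Ann. Probab.} 33.

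Sinclair, S. R., Banerjee, S., and Yu, C. L. (2023). Adaptive discretization in online reinforcement learning. \emph{Oper. Res.} 71.

Tang, W. and Zhou, X. Y. (2024). Regret of exploratory policy improvement and q-learning. Preprint.

Wang, H., Zariphopoulou, T., and Zhou, X. Y. (2020). Reinforcement learning in continuous time and space: A stochastic control approach. \emph{J. Mach. Learn. Res.} 21.

\endgroup
\end{document}
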